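\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\usepackage[linesnumbered,algoruled,vlined]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Simple Linear Time Two-Pass Algorithm for Submodular Maximization Under a Knapsack Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Li's theorem that monotone submodular maximization under a knapsack constraint has a deterministic $(7/16-\eps)$-approximation with nearly linear query complexity, both offline and in two passes over a stream. We give a one-page proof of a stronger statement: two passes and $O(\eps^{-1}\log\eps^{-1})$ queries per element suffice for the ratio $1/2-\eps$. The same algorithm serves both settings. Its first pass builds one set for each density threshold near the best value seen so far, and its second pass tries to add one element to each set. The analysis looks at a single threshold and uses no outside result.
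\end{abstract}

\section{Introduction}

Let $E$ be a set of $n$ elements, and let $f:2^{E}\to\mathbb{R}_{\geq 0}$ be given by a value oracle. Write $S+e$ for $S\cup\{e\}$, $S-e$ for $S\setminus\{e\}$, and $f_{S}(A)$ for the marginal gain $f(S\cup A)-f(S)$. We assume that $f$ is \emph{monotone}, meaning that all marginal gains are non-negative, and \emph{submodular}, meaning that $f_{S}(e)$ never increases as $S$ grows. In particular, $f$ and every $f_{S}$ are subadditive. Under a \emph{knapsack constraint}, each element has a cost $c(e)\geq 0$, a set $S$ is \emph{feasible} if $c(S)=\sum_{e\in S}c(e)\leq 1$, and we seek a feasible set $\OPT$ of maximum value. Elements of cost above $1$ can be ignored, so we assume that all singletons are feasible. Let $k\leq n$ be the largest cardinality of a feasible set.

The optimal ratio $1-1/e$ was reached by Sviridenko~\cite{svi} with $O(n^{5})$ queries, and much later work has traded some of this ratio for speed or for few passes over the data. The main theorem of Li~\cite[Theorem~1]{li} gives the ratio $7/16-\eps$ with $O(\max\{\eps^{-1},\log\log n\})$ queries per element. It also gives this ratio in two passes, with $O(\eps^{-1}\log n)$ queries per element and $O(\eps^{-1}n\log n)$ space. The proof combines an adaptive estimate of $f(\OPT)$, a backtracking procedure with two thresholds, a search for a substitute for a large optimal element, and a $4/11$-approximation for the residual problem.

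The ratio has since been raised to $1/2-\eps$. Huang and Kakimura~\cite{hk} and Avdiukhin, Yaroslavtsev and Zhou~\cite{ayz} do so in $O(1/\eps)$ passes. Li, Feldman, Kazemi and Karbasi~\cite{lfkk} do so offline in linear time: they estimate $f(\OPT)$, simulate the density greedy algorithm with decreasing thresholds, and then augment a family of its intermediate solutions. Recently Hajiaghayi, Mittal and Monemizadeh~\cite[Theorem~1.8]{hmm} obtained $1/2-\eps$ in one pass. Their result implies Li's theorem, but it relies on Ramsey's theorem and has a very large constant in its memory bound. This leaves the question of \emph{how little is needed when a second pass is allowed}. We show that one fixed threshold and one extra element are enough.

\subsection{Results Overview}

\paragraph{Knapsack constraint.} The following theorem is proved in Section~\ref{sec:knapsack}.

\begin{theorem}\label{thm:main}
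For every $\eps\in(0,1/3]$, Algorithm~\ref{alg:main} is a deterministic $(1/2-\eps)$-approximation for monotone submodular maximization under a knapsack constraint. It makes two passes, performs $O(\eps^{-1}\log\eps^{-1})$ queries per element, and stores $O(k\eps^{-1}\log\eps^{-1})$ elements and numbers.
\end{theorem}

Setting $\eps=1/16$ gives both parts of~\cite[Theorem~1]{li}, with no loss in the ratio and no logarithmic factors. (The theorems of~\cite{li} on other constraints are not treated here.)

\begin{corollary}\label{cor:li}
The ratio $7/16$ can be achieved deterministically with $O(1)$ queries per element and $O(k)$ space, both offline and in two passes over a stream.
\end{corollary}

Theorem~\ref{thm:main} also recovers the offline guarantee of~\cite[Theorem~3.2]{lfkk}, with the same dependence on $\eps$. See Table~\ref{tab:compare}.

\begin{table}[h]
\centering
\small
\begin{tabular}{|c|c|c|c|c|}
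\hline
\textbf{Reference} & \textbf{Ratio} & \textbf{Passes} & \textbf{Queries per Element} & \textbf{Space}\\
\hline\hline
\cite{li} & $7/16-\eps$ & offline & $O(\max\{\eps^{-1},\log\log n\})$ & --\\ \hline
\cite{li} & $7/16-\eps$ & $2$ & $O(\eps^{-1}\log n)$ & $O(\eps^{-1}n\log n)$\\ \hline
\cite{hk} & $1/2-\eps$ & $O(1/\eps)$ & $O(\eps^{-8}\log^{2}K)$ & $O(\eps^{-7}K\log^{2}K)$\\ \hline
\cite{ayz} & $1/2-\eps$ & $O(1/\eps)$ & $O(\eps^{-1}+\log K)$ & $O(K)$\\ \hline
\cite{lfkk} & $1/2-\eps$ & offline & $O(\eps^{-1}\log\eps^{-1})$ & --\\ \hline
\cite{hmm} & $1/2-\eps$ & $1$ & $O_{\eps}(1)$ & $O_{\eps}(k)$\\ \hline
Theorem~\ref{thm:main} & $1/2-\eps$ & $2$ & $O(\eps^{-1}\log\eps^{-1})$ & $O(k\eps^{-1}\log\eps^{-1})$\\ \hline
\end{tabular}
\caption{Fast algorithms for one knapsack constraint. Here $K$ is the budget when all costs are at least $1$ (integers in~\cite{hk}).}
\label{tab:compare}
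\end{table}

\paragraph{Relation to earlier techniques.} The closest earlier work is~\cite{ayz}. From it we take the augmentation by one element, and the analysis through the costliest element $o$ of $\OPT$, in which the critical density is $f(\OPT)/(2-2c(o))$. The separate treatment of the case $c(o)>1-\eps$ follows~\cite{lfkk}. Running a geometric grid of thresholds in parallel, opened as the stream goes by, is due to Badanidiyuru et al.~\cite{bmkk}; see~\cite{hky} for knapsacks. Kazemi et al.~\cite{kmzlk} use the best value found so far to discard low thresholds. Kuhnle~\cite{kuhnle} and Li et al.~\cite{lfkk} scale a threshold by the value collected so far in order to reach linear time.

Our contribution is the shorter argument, which rests on two observations. First, the greedy order simulated in~\cite{ayz,lfkk} is unnecessary, since one scan at the critical density does the same job. This removes the decreasing thresholds and the intermediate solutions. Second, no procedure for estimating $f(\OPT)$ is needed. The approximation guarantee itself, applied to a prefix of the stream, shows that a threshold misses very little by being opened late.

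\section{A Two-Pass Algorithm for Single Knapsack Constraint}\label{sec:knapsack}

\paragraph{Overview of the algorithm.} Algorithm~\ref{alg:main} keeps a best feasible set $B$ and a window $T$ of thresholds determined by $v=f(B)$. In the first pass, each $\tau\in T$ has a set $S_{\tau}$, which accepts every arriving element that fits and has marginal density at least $\tau$. Since $v$ never decreases, the window only moves upwards, and a threshold that leaves it never returns. In the second pass the sets $S_{\tau}$ stay fixed, and their feasible one-element extensions compete with $B$.

\medskip
\begin{algorithm}[H]
\small
\caption{Threshold-and-Augment Algorithm}\label{alg:main}
\textbf{Initialization:} $B\leftarrow\varnothing$, $T\leftarrow\varnothing$\;
\For(\tcp*[f]{first pass}){$e\in E$}{
  $B\leftarrow$ a set of largest value among $B$, $\{e\}$ and $S_{\tau}$ $(\tau\in T)$; \ $v\leftarrow f(B)$\label{line:best}\;
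  $T\leftarrow\{(1+\eps)^{i}\mid i\in\mathbb{Z}\}\cap[v,\,12v/\eps^{2}]$\;
  Discard $S_{\tau}$ for each $\tau$ that left $T$, and set $S_{\tau}\leftarrow\varnothing$ for each $\tau$ that entered $T$\;
  \For{$\tau\in T$}{
    \lIf{$c(S_{\tau}+e)\leq 1$ and $f_{S_{\tau}}(e)\geq\tau\cdot c(e)$}{$S_{\tau}\leftarrow S_{\tau}+e$}
  }
}
\For(\tcp*[f]{second pass}){$e\in E$}{
  \For{$\tau\in T$}{
    \lIf{$c(S_{\tau}+e)\leq 1$ and $f(S_{\tau}+e)>f(B)$}{$B\leftarrow S_{\tau}+e$}
  }
}
\textbf{Return} $B$\;
\end{algorithm}

\subsection{Basic properties of the threshold sets}

Assume $n\geq 1$. From now on $v$, $T$ and $S_{\tau}$ denote the values at the end of the first pass, and $W$ is the value of the returned set, which is feasible by construction.

\begin{lemma}\label{lem:basic}
For every $e\in E$ and $\tau\in T$,
\[
f(e)\leq v\leq W\leq 3v
\qquad\text{and}\qquad
\tau\cdot c(S_{\tau})\leq f(S_{\tau})\leq W.
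\]
\end{lemma}

\begin{proof}
Line~\ref{line:best} sees every singleton and $f(B)$ never decreases, so $f(e)\leq v\leq W$. Let $z$ be the last element of the first pass. The set $S_{\tau}-z$ is empty or was seen in the last execution of line~\ref{line:best}, so its value is at most $v$. Hence every candidate of the second pass satisfies $f(S_{\tau}+e)\leq f(S_{\tau}-z)+f(z)+f(e)\leq 3v$, and $W\leq 3v$.

Each element added to $S_{\tau}$ raised its value by at least $\tau$ times the element's cost, so $f(S_{\tau})\geq\tau\cdot c(S_{\tau})$. Finally, $S_{\tau}$ is empty or is itself a candidate of the second pass (take $e\in S_{\tau}$), so $f(S_{\tau})\leq W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Approximation ratio}

\begin{proof}
We show by strong induction on $n$ that every instance satisfies
\begin{equation}\label{eq:goal}
f(\OPT)\leq(2+3\eps)W.
\end{equation}
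This suffices, because $1/(2+3\eps)\geq 1/2-\eps$. By monotonicity we may take $\OPT\neq\varnothing$. We may also assume $W>0$, since $f(\OPT)\leq\sum_{e\in\OPT}f(e)\leq nW$.

\paragraph{Choice of the threshold.} Let $o$ be a costliest element of $\OPT$, let $r=1-c(o)$, and put
\[
\rho=\begin{cases} r & \text{if } r\geq\eps,\\ 1-r & \text{if } r<\eps.\end{cases}
\]
Then $\eps\leq\rho\leq 1$ and $c(\OPT-o)\leq r$. Let $\tau$ be the power of $1+\eps$ with $W/\rho\leq\tau<(1+\eps)W/\rho$. By Lemma~\ref{lem:basic} and $\eps\leq 1/3$,
\begin{equation}\label{eq:tau}
v\leq\tau\leq\frac{4W}{3\eps}\leq\frac{4v}{\eps},
\end{equation}
so $\tau\in T$. Write $S=S_{\tau}$. Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:room}
c(S)\leq W/\tau\leq\rho.
\end{equation}
Let $P$ be the set of elements that were not offered to $S_{\tau}$ in the first pass because $\tau$ had not yet entered the window. As $\tau$ is in the final window, $P$ is a proper prefix of the stream.

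\paragraph{Elements in $P$.} We claim that
\begin{equation}\label{eq:early}
f_{S}(\OPT\cap P)\leq\eps W.
\end{equation}
This is trivial if $P=\varnothing$, as is always the case for $n=1$. Otherwise, let $v'$ be the value of $v$ just after $P$ has been processed. At that time $\tau$ was outside the window although $\tau\geq v\geq v'$, so $\tau>12v'/\eps^{2}$. Now run the algorithm on the stream $P$ alone. Its first pass ends with the same value $v'$, so its output has value at most $3v'$ by Lemma~\ref{lem:basic}. The set $\OPT\cap P$ is feasible in this smaller instance. Hence the induction hypothesis and~\eqref{eq:tau} give
\[
f_{S}(\OPT\cap P)\leq f(\OPT\cap P)\leq(2+3\eps)\cdot 3v'\leq 9v'\leq\tfrac{3}{4}\eps^{2}\tau\leq\eps W.
\]

\paragraph{Elements after $P$.} Let $e\in\OPT-o$ lie in neither $P$ nor $S$. Then $c(e)\leq\min\{1-r,r\}\leq 1-\rho$, so by~\eqref{eq:room} there was room for $e$ when it was offered to $S_{\tau}$. It therefore failed the density test, and $f_{S}(e)\leq\tau\cdot c(e)$ by submodularity. Such elements have total cost at most $r$. Together with~\eqref{eq:early} and the subadditivity of $f_{S}$, this yields
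\begin{equation}\label{eq:key}
f(\OPT)\leq f(S)+f_{S}(\OPT)\leq f(S+o)+\tau r+\eps W.
\end{equation}

\subparagraph*{Case 1: $r\geq\eps$.} Here $\rho=r$, so $\tau r\leq(1+\eps)W$. By~\eqref{eq:room} the set $S+o$ is feasible, so the second pass ensures $f(S+o)\leq W$.

\subparagraph*{Case 2: $r<\eps$.} Here $\rho\geq 2/3$, so $\tau\leq\frac43\cdot\frac32\,W=2W$ and $\tau r\leq 2\eps W$. By Lemma~\ref{lem:basic}, $f(S+o)\leq f(S)+f(o)\leq 2W$.

\medskip
In both cases~\eqref{eq:key} implies~\eqref{eq:goal}.
\end{proof}

\subsubsection{Complexity of Algorithm~\ref{alg:main}}

At all times the window contains at most
\[
m=1+\big\lfloor\log_{1+\eps}(12/\eps^{2})\big\rfloor=O(\eps^{-1}\log\eps^{-1})
\]
thresholds. We query $f(\varnothing)$ once and keep the value and the cost of every stored set.

\paragraph{Offline setting.} Each element causes at most $m+1$ queries in the first pass and at most $m$ in the second. Scanning $E$ twice therefore takes at most $(2m+1)n+1$ queries.

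\paragraph{Streaming setting.} The algorithm runs unchanged, for any arrival order and without knowing $n$ or $k$. Besides the current element, it stores at most $m+1$ feasible sets and $O(m)$ numbers, which is $O(km)$ space. This finishes the proof of Theorem~\ref{thm:main}. \qed

\begin{thebibliography}{10}

\bibitem{ayz}
D.~Avdiukhin, G.~Yaroslavtsev, and S.~Zhou.
\newblock ``Bring your own greedy''+max: Near-optimal $1/2$-approximations for submodular knapsack.
\newblock In \emph{AISTATS}, 2020. arXiv:1910.05646.

\bibitem{bmkk}
A.~Badanidiyuru, B.~Mirzasoleiman, A.~Karbasi, and A.~Krause.
\newblock Streaming submodular maximization: Massive data summarization on the fly.
\newblock In \emph{KDD}, 2014.

\bibitem{hmm}
M.~Hajiaghayi, D.~Mittal, and M.~Monemizadeh.
\newblock Optimal streaming submodular maximization over matroids and knapsacks.
\newblock arXiv:2612.11684, 2026.

\bibitem{hk}
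C.-C. Huang and N.~Kakimura.
\newblock Multi-pass streaming algorithms for monotone submodular function maximization.
\newblock arXiv:1802.06212, 2018.

\bibitem{hky}
C.-C. Huang, N.~Kakimura, and Y.~Yoshida.
\newblock Streaming algorithms for maximizing monotone submodular functions under a knapsack constraint.
\newblock In \emph{APPROX/RANDOM}, pages 11:1--11:14, 2017.

\bibitem{kmzlk}
E.~Kazemi, M.~Mitrovic, M.~Zadimoghaddam, S.~Lattanzi, and A.~Karbasi.
\newblock Submodular streaming in all its glory: Tight approximation, minimum memory and low adaptive complexity.
\newblock In \emph{ICML}, 2019.

\bibitem{kuhnle}
A.~Kuhnle.
\newblock Quick streaming algorithms for maximization of monotone submodular functions in linear time.
\newblock In \emph{AISTATS}, 2021.

\bibitem{li}
W.~Li.
\newblock Nearly linear time deterministic algorithms for submodular maximization under knapsack constraint and beyond.
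\newblock arXiv:1804.08178, 2018.

\bibitem{lfkk}
W.~Li, M.~Feldman, E.~Kazemi, and A.~Karbasi.
\newblock Submodular maximization in clean linear time.
\newblock In \emph{NeurIPS}, 2022. Theorem numbers refer to arXiv:2006.09327.

\bibitem{svi}
M.~Sviridenko.
\newblock A note on maximizing a submodular set function subject to a knapsack constraint.
\newblock \emph{Operations Research Letters}, 32(1):41--43, 2004.

\end{thebibliography}

\end{document}
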